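\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pac}{\mathcal{P}_{ac}}
\newcommand{\Pp}{\mathcal{P}_{+}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Exact Distribution-freeness Forces Measure Transportation: A Multivariate Robbins Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

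\begin{document}
\maketitle

\begin{abstract}
Suppose that a rank map is fitted to $n$ observations in $\R^d$ and then applied to further observations from the same distribution. We determine all monotone rank maps for which the joint law of the resulting ranks is free of that distribution. The map may be randomized and may depend on the order of the sample, and nothing is assumed about its range, its ties or its continuity. Every such map is the optimal transport rank map of a grid of $n+1$ points, not necessarily distinct, that is independent of the unordered sample. Thus the finite grid, the convex potential and the quadratic assignment problem are all consequences of distribution-freeness. This extends Robbins' 1944 characterization of order statistics to every dimension. It is enough to assume distribution-freeness for $(n+1)^2(2n+1)$ new observations, and $(n+1)/2$ are not enough. We also study maps that are not monotone. If they are nonrandomized and symmetric in the sample, their probability contents must follow the Dirichlet law of univariate spacings. For randomized maps this fails: we construct exactly distribution-free tolerance regions whose content fluctuates on the scale $1/n$, instead of the classical $1/\sqrt n$, and show that this order is optimal.
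\end{abstract}

\section{Introduction}\label{sec:intro}

We begin with two classical problems. In both, $X_1,\ldots,X_n$ are independent observations from an unknown absolutely continuous distribution $\mu$ on $\R^d$.

\medskip
\noindent\textbf{(I) Testing against a reference sample}: Given new observations $Y_1,\ldots,Y_k$, test whether they also come from $\mu$, using the ranks that they receive relative to the $X_i$'s.

\medskip
\noindent\textbf{(II) Tolerance regions}: Use the $X_i$'s to divide $\R^d$ into regions whose probability contents have a known joint law.

\medskip
When $d=1$, one fact solves both problems. The empirical distribution function $F_n$ pushes $\mu$ to a random measure on $\{0,1/n,\ldots,1\}$ whose weights are uniformly distributed on the simplex, whatever $\mu$ may be. This gives the tolerance limits of Wilks \cite{Wilks}. It also makes every function of $F_n(Y_1),\ldots,F_n(Y_k)$ distribution-free, including the Wilcoxon, Kolmogorov--Smirnov and Cram\'er--von Mises statistics (see \cite{OW}). Robbins \cite{Robbins} proved a converse: under regularity conditions, order statistics are the only distribution-free tolerance limits. On the line, ranks are therefore forced on us.

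For $d\ge2$ there are many candidates, and Deb and Sen \cite{DebSen} ask how multivariate ranks should be defined if they are to give distribution-free tests. Building on \cite{CGHH,Hallin}, they match the data to a fixed grid so as to minimize the sum of squared distances. They show that tests based on these ranks are exactly distribution-free and consistent, and efficiency bounds were obtained later in \cite{DBS}. These results show that measure transportation is \emph{one} answer to the question. They leave open whether there are others. Must the ranks lie on a finite grid? Why should the cost be quadratic? Could the assignment problem be replaced by something smoother, or by one of the greedy approximations suggested at the end of \cite{DebSen}, perhaps with the help of randomization? The population problem gives no guidance, because many monotone maps transport one distribution to another; see \cite{DLG} for a discussion of competing notions.

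In this paper we answer these questions for all rank maps that are fitted to a sample and then applied to new observations. Our only structural assumption is that the fitted map $\Rh$ is \emph{monotone}:
\begin{equation}\label{eq:mono}
\ip{\Rh(y)-\Rh(y')}{y-y'}\ge0 .
\end{equation}
In words, moving a point in some direction does not lower its rank in that direction. Component-wise ranks, spatial ranks \cite{Chaudhuri}, semi-discrete transport ranks \cite{CGHH,GS} and entropic ranks \cite{Masud} all have this property. Our contributions are the following.

\medskip
\noindent\textbf{(i) A complete classification}: A monotone rank map is distribution-free if and only if $\Rh(y)$ is the point that optimal assignment gives to $y$ when $X_1,\ldots,X_n,y$ are matched to a grid of $n+1$ points (Theorem~\ref{thm:main}). The grid may have repeated points. It may be random, but it must be independent of the unordered sample.

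\medskip
\noindent\textbf{(ii) A single pair of sample sizes suffices}: The conclusion holds as soon as the ranks of $(n+1)^2(2n+1)$ new observations are jointly distribution-free. This number must grow at least linearly in $n$ (Proposition~\ref{prop:lower}).

\medskip
\noindent\textbf{(iii) The population rank map is determined}: A monotone transport map is a limit of monotone distribution-free rank maps only if it is the gradient of a convex function (Corollary~\ref{cor:pop}). The definition of population ranks used in \cite{CGHH,Hallin,DebSen} thus follows from a finite sample requirement.

\medskip
\noindent\textbf{(iv) Beyond monotonicity}: Every nonrandomized distribution-free rule that is symmetric in the sample has the same null law as a transport rank map, whatever the shape of its regions (Theorem~\ref{thm:det}). Randomized rules can have other null laws, which are far more concentrated than those of Wilks (Theorem~\ref{thm:exotic}).

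\medskip
Let us compare these results with the closest earlier work. Ndiaye \cite{Ndiaye} introduced the rank map in (i) for conformal prediction and showed that it is constant on polyhedral cells. Xu \cite[Section 2.1]{Xu}, in a study of random matching, proved that for distinct grid points the contents of these cells are uniformly distributed on the simplex. The ``if'' part of (i) is therefore essentially due to Xu, and our contribution is the converse. Other constructions with exact Beta or Dirichlet contents include the blocks of Wald \cite{Wald} and Tukey \cite{Tukey} and the scenario programs of Campi and Garatti \cite{CG}. Fraser and Guttman \cite{FG} expressed the distribution-freeness of a tolerance region through identities for symmetrized indicator functions. Identities of that kind are our starting point, and the problem is to find all their monotone solutions. Optimal assignment also has axiomatic characterizations in auction theory (see, e.g., \cite{KMS}), in which the objects are given and are assumed to be fully allocated. Here neither a grid nor a matching is given in advance.

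The paper is organized as follows. Section~\ref{sec:ranks} contains the definitions and the properties of transport rank maps. Section~\ref{sec:main} states the classification and its consequences, and Section~\ref{sec:other} treats maps that are not monotone. Section~\ref{sec:disc} discusses what remains open. The proofs are in Appendix~\ref{sec:proofs}, and the auxiliary results that they use are in Appendix~\ref{sec:aux}.

\section{Multivariate rank maps}\label{sec:ranks}

\subsection{Preliminaries}

Fix $n,d\ge1$. We write $\Pac$ for the absolutely continuous distributions on $\R^d$ and $\Pp$ for those with a positive density. The law of $r(Y)$ when $Y\sim\mu$ is $r\#\mu$. The abbreviation a.e.\ refers to Lebesgue measure unless another measure is named. For a vector $m$ of $K$ integers and $S\subset[K]:=\{1,\ldots,K\}$, put $m(S):=\sum_{j\in S}m_j$ and $|m|:=m([K])$. The coordinate vectors are $e_j$, and $\Dir(m)$ is the Dirichlet law with parameter $m$.

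The elements of a finite set $H=\{h_1,\ldots,h_K\}\subset\R^d$ are always listed in lexicographic order. For $b\in\R^K$ define
\begin{equation}\label{eq:cells}
J_b(y):=\operatorname*{argmax}_{j\in[K]}\{\ip{y}{h_j}+b_j\},\qquad C_j:=\{y:J_b(y)=\{j\}\}.
\end{equation}
The \emph{cells} $C_j$ are open polyhedra. Points that lie in no cell are called \emph{boundary points}, and they form a null set. The \emph{cell map} with parameters $(H,b)$ takes the value $h_j$ on $C_j$. It is the gradient of a convex function and does not change when a constant is added to all coordinates of $b$.

\subsection{Definitions}

Let $X=(X_1,\ldots,X_n)$, and let $U$ be uniform on $[0,1]$ and independent of all observations.

\begin{definition}[Rank map]
A \emph{rank map} is a Borel function $R:\R^d\times(\R^d)^n\times[0,1]\to\R^d$. We write $\Rh:=R(\cdot\,;X,U)$. The map is \emph{monotone} if, for a.e.\ value of $(X,U)$, \eqref{eq:mono} holds for a.e.\ $(y,y')$. It is \emph{nonrandomized} if it does not depend on $U$, and \emph{symmetric} if it does not depend on the order of the $X_i$'s.
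\end{definition}

\begin{definition}[Distribution-freeness]
A rank map is \emph{distribution-free of order $k$} if the law $\Gamma_k$ of $(\Rh(Y_1),\ldots,\Rh(Y_k))$ is the same for all $\mu\in\Pac$, when all the $X_i$'s and $Y_i$'s are i.i.d.\ from $\mu$. It is \emph{distribution-free} if this holds for every $k$.
\end{definition}

The laws $\Gamma_k$ are the moment measures of the random distribution $\Rh\#\mu$. Hence $R$ is distribution-free if and only if the law of $\Rh\#\mu$ does not depend on $\mu$. Problems (I) and (II) therefore lead to the same requirement.

\begin{definition}[Transport rank map]
A \emph{grid} is a multiset of $n+1$ points of $\R^d$. We write it as $G=(H,m)$, where $H=\{h_1,\ldots,h_K\}$ lists its distinct points and $m_j\ge1$ is the multiplicity of $h_j$. For $x\in(\R^d)^n$ and $y\in\R^d$, match $x_1,\ldots,x_n,y$ bijectively to $G$ so as to minimize the sum of squared distances. The point matched to $y$ is denoted by $T_G(y;x)$.
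\end{definition}

Thus $T_G(y;x)$ is the empirical rank of $y$, in the sense of \cite{DebSen}, within the sample $x_1,\ldots,x_n,y$.

\subsection{Properties of transport rank maps}

Let $W_j(x)$ be the largest value of $\sum_i\ip{x_i}{h_{\ell(i)}}$ over all $\ell:[n]\to[K]$ whose vector of label counts is $m-e_j$. The following proposition is proved in Appendix~\ref{pf:ot}.

\begin{prop}\label{prop:ot}
Let $G=(H,m)$ be a grid.
\begin{itemize}
\item[(i)] $T_G(\cdot\,;x)$ is a.e.\ well defined and equal to the cell map with parameters $(H,W(x))$.
\item[(ii)] For a.e.\ $x$, the cell $C_j$ contains exactly $m_j-1$ of the points $x_i$, for every $j$.
\item[(iii)] If $X_1,\ldots,X_n$ are i.i.d.\ from $\mu\in\Pac$, the cells of $T_G(\cdot\,;X)$ satisfy $(\mu(C_1),\ldots,\mu(C_K))\sim\Dir(m)$.
\end{itemize}
\end{pr op}

For grids without repeated points, (i) is in \cite{Ndiaye} and (iii) is in \cite{Xu}. We include a proof because we need (ii) and arbitrary multiplicities.

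\section{Classification of monotone distribution-free rank maps}\label{sec:main}

\subsection{The main theorem}

Put $k_n:=(n+1)^2(2n+1)$. Our main result is proved in Appendix~\ref{pf:main}.

\begin{theorem}\label{thm:main}
For a monotone rank map $R$, the following are equivalent.
\begin{itemize}
\item[(a)] $R$ is distribution-free of order $k_n$.
\item[(b)] $R$ is distribution-free.
\item[(c)] There are a probability measure $\varpi$ on grids and a random grid $G=G(X,U)$ with the following property. Under every $\mu\in\Pac$, the grid $G$ has law $\varpi$ and is independent of the unordered sample $\{X_1,\ldots,X_n\}$, and almost surely
\[
\Rh(y)=T_G(y;X)\qquad\text{for a.e. }y .
\]
\end{itemize}
If in addition $R$ is nonrandomized and symmetric, then $G$ is a fixed grid.
\end{theorem}

\begin{remark}[Maps that are excluded]
A monotone distribution-free rank map takes at most $n+1$ values outside a null set. For $d\ge2$ this rules out component-wise and spatial ranks. It also rules out every nonconstant continuous monotone map, such as an entropic or interpolated transport map, however it is fitted. An approximate assignment algorithm retains both properties only if it is exact for some other, possibly random, grid.
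\end{remark}

\begin{remark}[Random grids]
The random grid in (c) cannot be avoided. Consider the transport rank map computed from $X_1,\ldots,X_{n-1}$ and a multiset of $n$ points. By Appendix~\ref{pf:ot}, it equals $T_G(\cdot\,;X)$, where $G$ is obtained by duplicating the rank of $X_n$. The theorem says that every permissible dependence of the grid on the data is ancillary, as it is here. In particular, the law of the grid cannot adapt to the shape of the data cloud.
\end{remark}

\begin{remark}[Smaller models]
By Lemma~\ref{lem:complete}, it is enough to assume (a) over a convex family of densities whose linear span is dense in $L^1$. Examples are the finite location mixtures of a Gaussian density, and the densities within a factor $1\pm\epsilon$ of a given Gaussian density. So the rigidity is not caused by pathological distributions.
\end{remark}

\begin{remark}[Proof technique]
Completeness turns (a) into counting identities on finite point sets. Ramsey's theorem, applied to points near a line, then shows that $\Rh$ has at most $n+1$ values, so that it is a cell map. Next, a large point set contains $n+1$ points on which all cell maps with approximately the same cell counts agree. A sample of size $n$ must omit one of them, and this produces a linear recurrence. The recurrence yields (b) and shows that the cell contents follow a \emph{signed} mixture of Dirichlet laws. Finally, a cell map is determined by its contents. A second use of completeness identifies the map itself and shows that the mixture is positive.
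\end{remark}

The number of new observations in (a) cannot be replaced by a constant, as the next result shows (see Appendix~\ref{pf:lower}).

\begin{prop}\label{prop:lower}
For every $d$ and every $k\le(n+1)/2$, there is a monotone rank map that is distribution-free of order $k$ but does not satisfy (c).
\end{prop}

\subsection{Population ranks and independence testing}

For $\mu\in\Pac$ and a distribution $\nu$ on $\R^d$, McCann \cite{McCann} proved that there is a $\mu$-a.e.\ unique gradient of a convex function that pushes $\mu$ to $\nu$. Call it $R_{\mu,\nu}$. Monotonicity alone does not single out this map. For instance, every rotation of the plane through an acute angle is monotone and preserves the standard Gaussian law. Distribution-freeness removes the ambiguity. The next two corollaries are proved in Appendix~\ref{pf:cor}.

\begin{corollary}\label{cor:pop}
For each $n$, let $\Rh_n$ be a monotone rank map based on $n$ observations that is distribution-free of order $k_n$. Suppose that, for one $\mu\in\Pac$, the measures $\Rh_n\#\mu$ converge weakly in probability to a nonrandom distribution $\nu$. Then for every $\mu\in\Pac$,
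\[
\E\int\min\{1,\|\Rh_n(y)-R_{\mu,\nu}(y)\|\}\,d\mu(y)\longrightarrow0 .
\]
\end{corollary}

The classification also covers the marginal ranks used in tests of independence.

\begin{corollary}\label{cor:ind}
Let $\Rh$ and $\Rh'$ be monotone maps on $\R^{d_1}$ and $\R^{d_2}$, each fitted, possibly with randomization, to the pairs $(X_i,X_i')$, $i\le n$. Suppose that for $k_n$ new pairs the joint law of the $(\Rh(Y_i),\Rh'(Y_i'))$ is the same under all products of absolutely continuous distributions. Then $\Rh=T_G(\cdot\,;X)$ and $\Rh'=T_{G'}(\cdot\,;X')$ a.e., almost surely, for some random grids $G$ and $G'$.
\end{corollary}

\section{Other distribution-free maps --- dropping monotonicity}\label{sec:other}

Without monotonicity the map is no longer determined, as the blocks of \cite{Wald,Tukey} show. For the rules usually considered, the null law still is (see Appendix~\ref{pf:det}).

\begin{theorem}\label{thm:det}
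Let $R$ be a nonrandomized, symmetric, distribution-free rank map. Then there is a grid $(H,m)$ such that, for every $\mu\in\Pac$, the measure $\Rh\#\mu$ has the law of $\sum_jD_j\delta_{h_j}$ with $D\sim\Dir(m)$.
\end{theorem}

A \emph{distribution-free tolerance region} is a set $A=A(X,U)$, with jointly Borel indicator, whose content $D=\mu(A)$ has the same law for all $\mu\in\Pac$. Suppose that $A=\Rh^{-1}(B)$, where $B$ is a Borel set and $R$ is a distribution-free map covered by Theorem~\ref{thm:main} or Theorem~\ref{thm:det}. Then $D$ follows a mixture of the laws $\mathrm{Beta}(j,n+1-j)$, $0\le j\le n+1$, where the two extreme laws are point masses. With $p=\E D$, the variance decomposition gives
\begin{equation}\label{eq:wilks}
\Var(D)\ge\frac{p(1-p)}{n+2}.
\end{equation}
One might expect \eqref{eq:wilks} to hold for every distribution-free region. It does not (see Appendix~\ref{pf:exotic}).

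\begin{theorem}\label{thm:exotic}
\begin{itemize}
\item[(a)] Let $n\ge2$ and $\xi\in(0,1)$, and let $(V_0,\ldots,V_n)\sim\Dir(1,\ldots,1)$. There is a distribution-free tolerance region, consisting of finitely many parallel slabs and half-spaces, whose content has the law of $\xi-\xi V_0+(1-\xi)V_n$. In particular,
\[
\E(D-\xi)^2\le\frac{2}{(n+1)(n+2)} .
\]
\item[(b)] Every distribution-free tolerance region with mean content $p$ satisfies
\[
\Var(D)\ge\frac{p(1-p)}{e\,(n+1)^2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Interpretation]
The region in (a) is made of many small pieces selected by coin tosses, and we do not propose it for data analysis. It shows that the Dirichlet law is not a consequence of distribution-freeness alone. In Theorem~\ref{thm:main}, monotonicity is needed to determine the null law as well as the shape of the cells.
\end{remark}

\section{Discussion}\label{sec:disc}

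Among monotone maps fitted to a sample, exact distribution-freeness holds for quadratic optimal assignment and for nothing else. The only choice left to the statistician is the law of the grid. In this sense the ranks of \cite{Hallin,DebSen} are canonical in $\R^d$, as ordinary ranks are on the line.

Three questions remain. First, the smallest order of distribution-freeness that implies the classification exceeds $(n+1)/2$ and is at most $(n+1)^2(2n+1)$. We do not know its rate of growth. Second, our results concern a map that stays fixed while the new observations are ranked. They do not classify procedures that refit the map to each pooled sample. Third, Theorem~\ref{thm:exotic} gives the best order of concentration of a distribution-free content, but it does not describe all the attainable laws.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:ot}}\label{pf:ot}

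(i) Minimizing the sum of squared distances is the same as maximizing the sum of inner products. The best matching that gives $h_j$ to $y$ has value $\ip{y}{h_j}+W_j(x)$.

\medskip
For the other two parts, we first show that $b$ equals $W(x)$ up to an additive constant if and only if
\begin{equation}\label{eq:hall}
\#\{i:J_b(x_i)\subset S\}\le m(S)-1\qquad\text{for all nonempty }S\subset[K].
\end{equation}
This is a version of the dragon marriage condition of \cite{Postnikov}. If \eqref{eq:hall} holds, Hall's theorem gives, for each $j$, a labeling with counts $m-e_j$ and with $\ell(i)\in J_b(x_i)$ for all $i$. Such a labeling is optimal, so
\[
W_j(x)=\sum_i\max_l\{\ip{x_i}{h_l}+b_l\}-\sum_lm_lb_l+b_j .
\]
Hence $W(x)-b$ is constant. For the converse, it now suffices to find one $b$ that satisfies \eqref{eq:hall}. Consider the transportation problem with supply $1$ at each $x_i$ and demand $m_j-1/K$ at $h_j$. By linear programming duality, there is a $b$ such that an optimal plan sends each $x_i$ only to labels in $J_b(x_i)$. The left side of \eqref{eq:hall} is then an integer not exceeding $m(S)-|S|/K$, as required.

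\medskip
(ii) By \eqref{eq:hall}, the cell $C_j$ contains at most $m_j-1$ sample points. These bounds add up to $n-(K-1)$. If one of them is strict, there are at least $K$ boundary points in the sample. For each of these points $x_i$, join two elements of $J_b(x_i)$ by an edge. The resulting multigraph on $[K]$ has a cycle $j_1,\ldots,j_s,j_{s+1}=j_1$ with $s\ge2$. Adding the equations of its edges gives $\sum_{r=1}^s\ip{x_{i_r}}{h_{j_r}-h_{j_{r+1}}}=0$ with distinct $i_r$. This confines $x$ to a finite union of hyperplanes.

\medskip
(iii) Suppose that $J_b(y)=\{j\}$. Adding $y$ to the sample and $e_j$ to $m$ increases both sides of \eqref{eq:hall} by $\mathbf 1\{j\in S\}$. So the cells do not change when we add a point of $C_j$ together with a copy of $h_j$. They also do not change when we remove a sample point of $C_j$ together with a copy of $h_j$.

Fix labels $j_1,\ldots,j_k$ with count vector $c$, and let $Y_1,\ldots,Y_k$ be new observations from $\mu$. By the preceding paragraph, the event $\{Y_i\in C_{j_i}\text{ for all }i\}$ is unchanged if the cells are computed from all $n+k$ observations with multiplicities $m+c$. Those cells are symmetric functions of the observations. By (ii), the $j$th one contains $m_j+c_j-1$ of them. Exchangeability gives
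\[
\E\prod_j\mu(C_j)^{c_j}=\frac{n!}{(n+k)!}\prod_j\frac{(m_j+c_j-1)!}{(m_j-1)!}.
\]
These are the moments of $\Dir(m)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Since $T_G$ is symmetric in the sample, (c) implies (b) by conditioning on $G$ and using Proposition~\ref{prop:ot}(iii). Clearly (b) implies (a). We assume (a) and prove (c). Note that $R$ is distribution-free of every order $k\le k_n$.

Permuting the sample uniformly at random before applying $R$ does not change the joint law of $\Rh$ and the unordered sample. The grid that we construct will be a function of these two objects. We may therefore assume that the law $\PP_x$ of $R(\cdot\,;x,U)$ does not depend on the order of $x$. We identify tuples of distinct points with sets, and $\sum_{x\subset z}$ denotes a sum over the $n$-element subsets of $z$.

By Lemma~\ref{lem:complete}, for $k\le k_n$ and a.e.\ $z\in(\R^d)^{n+k}$,
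\begin{equation}\label{eq:count}
\sum_{x\subset z}\E_x\,\varphi\big((\Rh(y))_{y\in z\setminus x}\big)=\binom{n+k}{n}\int\varphi\,d\Gamma_k
\end{equation}
for all bounded symmetric Borel functions $\varphi$. The exceptional set can be chosen independently of $\varphi$, because this is an equality of finite measures on a countably generated $\sigma$-field. The same remark applies to the later uses of that lemma.

\medskip
\noindent\textbf{Step 1: $\Rh$ is a cell map with at most $n+1$ values.}
Fix a unit vector $\theta$ and numbers $\delta,\epsilon>0$. Put
\[
g(h):=\arctan\ip{\theta}{h},\qquad \varphi(h_1,\ldots,h_{n+2}):=\min_{i\ne j}|g(h_i)-g(h_j)| .
\]
Divide the range of $g$ into finitely many intervals of length at most $\delta$. For a large $M$, choose distinct points $z_1,\ldots,z_M$ with $\|z_i-i\theta\|\le\epsilon$. By avoiding a null set we can arrange two things. First, \eqref{eq:count} holds with $k=1$ and $k=n+2$ for all subsets of the relevant sizes. Second, for every $n$-element subset $x$, the map $\Rh$ is $\PP_x$-a.s.\ monotone on the remaining points.

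Color a subset $v=\{z_{i_0},\ldots,z_{i_n}\}$, where $i_0<\cdots<i_n$, by the list of the intervals that contain the numbers
\[
\E_{v\setminus\{z_{i_s}\}}\,g(\Rh(z_{i_s})),\qquad s=0,\ldots,n .
\]
If $M$ is large enough, Lemma~\ref{lem:ramsey} gives a set $z$ of $2n+2$ of the points, all of whose $(n+1)$-element subsets have the same color.

Let $x\subset z$ have $n$ elements. In the order of the indices, it divides the other $n+2$ points of $z$ among $n+1$ gaps. So two of them, say $z_i$ and $z_j$ with $i>j$, lie in the same gap. By the choice of $z$, the variable $\Delta:=g(\Rh(z_i))-g(\Rh(z_j))$ satisfies $\E_x\Delta\le\delta$. Since $\|z_i-z_j-(i-j)\theta\|\le2\epsilon$, monotonicity gives
\[
\ip{\theta}{\Rh(z_i)-\Rh(z_j)}\ge-2\epsilon\|\Rh(z_i)-\Rh(z_j)\| .
\]
The negative part of $\Delta$ is therefore at most $\min\{\pi,2\epsilon\|\Rh(z_i)\|\}+\min\{\pi,2\epsilon\|\Rh(z_j)\|\}$. By \eqref{eq:count} with $k=1$, each of these two terms has $\PP_x$-expectation at most
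\[
\eta(\epsilon):=(n+1)\int\min\{\pi,2\epsilon\|h\|\}\,d\Gamma_1(h).
\]
Thus $\E_x|\Delta|\le\delta+4\eta(\epsilon)$. This holds for every $x\subset z$, so \eqref{eq:count} gives $\int\varphi\,d\Gamma_{n+2}\le\delta+4\eta(\epsilon)$. Letting $\delta,\epsilon\to0$, we see that the integral is zero.

We have shown that, for each $\theta$, two of the $n+2$ ranks almost surely have the same projection on $\theta$. Distinct vectors have distinct projections for almost every $\theta$. By Fubini's theorem, two of the $n+2$ ranks are almost surely equal. Hence, for $\mu\in\Pp$, the measure $\Rh\#\mu$ is almost surely supported on at most $n+1$ points. By Lemma~\ref{lem:cell}, $\Rh$ is almost surely a.e.\ equal to a cell map.

Let $\mathcal C$ be the Borel set of parameters $(H,b)$ for which $K=|H|\le n+1$, $b_1=0$ and all cells are nonempty. For $\mu\in\Pp$ write $D=(\mu(C_1),\ldots,\mu(C_K))$. By Lemma~\ref{lem:inj}, the Borel map $(H,b)\mapsto(H,D)$ is injective on $\mathcal C$. It therefore has a Borel image and a Borel inverse. Since $(H,D)$ is read off from $\Rh\#\mu$, we may regard $\Rh$ as a random element of $\mathcal C$. By Fubini's theorem, for a.e.\ finite set $z$ and each $x\subset z$, the set $z\setminus x$ contains no boundary point, $\PP_x$-a.s.

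\medskip
\noindent\textbf{Step 2: A recurrence for the cell counts.}
We need the following geometric fact.

\begin{lemma}\label{lem:core}
Let $|H|=K$, let $c$ be a vector of $K$ positive integers with $c_j>K(2n+1)$, and let $z$ be a set of $n+|c|$ points. Call $\ell:z\to[K]$ \emph{admissible} if there is a $b$ with $J_b(y)=\{\ell(y)\}$ for all $y\in z$, and if the vector of label counts is coordinatewise at least $c-(n+1)e_j$. Then there is a set $Q\subset z$ of $n+1$ points on which every admissible labeling equals $j$.
\end{lemma}

\begin{proof}
We may assume that there is an admissible labeling $\ell$, induced by some $b$. Let $\ell'$ be another one, induced by $b'$. Put $\beta=b'-b$ and $S=\{l:\beta_l\le\beta_j\}$. If $\ell'(y)\ne\ell(y)$, then $\beta_{\ell'(y)}>\beta_{\ell(y)}$. So, in passing from $\ell$ to $\ell'$, no label enters $S$, and every label that leaves $j$ also leaves $S$. The lower bounds on the counts add up to $|z|-(2n+1)$. The numbers of points with labels in $S$ under $\ell$ and under $\ell'$ therefore differ by at most $2n+1$. Hence at most $2n+1$ points of $z^j:=\ell^{-1}(j)$ change their label.

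Suppose that $y\in z^j$ and $\ell'(y)=l\ne j$. Every $y'\in z^j$ with $\ip{y'-y}{h_l-h_j}\ge0$ then has $\ell'(y')\ne j$. So there are at most $2n+1$ such points $y'$, including $y$ itself. For a given $l$, this property of $y$ does not involve $\ell'$, and at most $2n+1$ points of $z^j$ have it. Thus at most $(K-1)(2n+1)$ points of $z^j$ are relabeled by any admissible labeling at all. Since $|z^j|\ge K(2n+1)-n$, at least $n+1$ points remain.
\end{proof}

Let $c$ be a vector of $K\le n+1$ positive integers, let $|z|=n+|c|$, and let $B$ be a Borel family of $K$-point sets. Define
\[
N_c(z;B):=\sum_{x\subset z}\PP_x\big(H\in B,\ |(z\setminus x)\cap C_l|=c_l\text{ for all }l\big).
\]
With $k=|c|$ and $\mu\in\Pp$, we have
\begin{equation}\label{eq:mom}
\int N_c(z;B)\,d\mu^{\otimes(n+k)}(z)=\binom{n+k}{n}\,\E\Big[\mathbf 1\{H\in B\}\,\frac{k!}{c_1!\cdots c_K!}\prod_lD_l^{c_l}\Big].
\end{equation}
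We claim that there are measures $N_c$ such that $N_c(z;\cdot)=N_c$ for a.e.\ $z$, and that
\begin{equation}\label{eq:rec}
\sum_{s=0}^{n+1}(-1)^s\binom{n+1}{s}N_{c-se_j}=0\qquad\text{whenever }c_j>K(2n+1).
\end{equation}
Once the claim is known for a given $K$, the law of $(H,D)$ restricted to $\{|H|=K\}$ is the same for all $\mu\in\Pp$. Indeed, for each $B$, \eqref{eq:mom} gives all moments of the law of $D$ on $\{H\in B\}$ weighted by $D_1\cdots D_K$, and this weight is positive.

We prove the claim by downward induction on $K$, starting from $K=n+1$. First let $|c|\le k_n$. Consider the event that the ranks of $|c|$ new observations take exactly $K$ distinct values, that these values form a set in $B$, and that their multiplicities are $c$. Its probability is free of $\mu$ by (a). Maps with $|H|<K$ contribute nothing to it. The contribution of maps with $|H|>K$ is free of $\mu\in\Pp$ by the induction hypothesis. What remains is the expectation in \eqref{eq:mom}, which is therefore free of $\mu\in\Pp$. By Lemma~\ref{lem:complete}, $N_c(z;\cdot)$ is a.e.\ constant.

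Next suppose that $c_j>K(2n+1)$, and fix $z$ outside the null set mentioned at the end of Step 1. Partition the $K$-point sets $H$ into finitely many classes $B_Q$, indexed by the $(n+1)$-element subsets $Q$ of $z$, so that $Q$ satisfies Lemma~\ref{lem:core} for every $H\in B_Q$. The classes can be taken to be Borel, since the set of $H$ for which a given labeling is admissible is relatively open. For Borel $B\subset B_Q$ we have
\begin{equation}\label{eq:mobius}
\sum_{S\subset Q}(-1)^{|S|}N_{c-|S|e_j}(z\setminus S;B)=0 .
\end{equation}
To see this, fix $x\subset z$ and a cell map with $H\in B$ for which $z\setminus x$ contains no boundary point. Their contribution to \eqref{eq:mobius} is
\begin{equation}\label{eq:contrib}
\sum_{S\subset Q\setminus x}(-1)^{|S|}\,\mathbf 1\big\{z\setminus(x\cup S)\text{ has cell counts }c-|S|e_j\big\}.
\end{equation}
Suppose that one of these indicators equals $1$. A small perturbation of $b$ breaks any ties on $x$ without changing the labels on $z\setminus x$, and it gives an admissible labeling of $z$. Hence $Q\setminus x\subset C_j$, and then all the indicators equal $1$. The set $Q\setminus x$ is nonempty because $|Q|>n$. So \eqref{eq:contrib} vanishes in every case, which proves \eqref{eq:mobius}.

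If $|c|>k_n\ge K^2(2n+1)$, then $c_j>K(2n+1)$ for some $j$. By induction on $|c|$, for a.e.\ $z$ the terms of \eqref{eq:mobius} with $S\ne\emptyset$ are $(-1)^{|S|}N_{c-|S|e_j}(B)$. Summing over the classes $B_Q$ gives
\[
N_c(z;\cdot)=-\sum_{s=1}^{n+1}(-1)^s\binom{n+1}{s}N_{c-se_j},
\]
which does not depend on $z$. Thus all the $N_c(z;\cdot)$ are a.e.\ constant, and \eqref{eq:rec} follows from \eqref{eq:mobius} by the same summation. This proves the claim.

\medskip
\noindent\textbf{Step 3: The contents follow a signed mixture of Dirichlet laws.}
Fix $K$ and $B$. By \eqref{eq:rec}, on the orthant $\{\min_lc_l>K(2n+1)\}$ the function $c\mapsto N_c(B)$ is a polynomial of degree at most $n$ in each coordinate separately. By interpolation, it agrees there with a polynomial $P(c)$. Let $f$ be continuous with compact support in the open simplex. By \eqref{eq:mom} and the law of large numbers for multinomial counts,
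\begin{equation}\label{eq:riemann}
\E\big[\mathbf 1\{H\in B\}f(D)\big]=\lim_{k\to\infty}\binom{n+k}{n}^{-1}\sum_{|c|=k}f(c/k)P(c).
\end{equation}
Let $P_q$ be the homogeneous part of $P$ of degree $q$. By convergence of Riemann sums, it contributes
\[
n!\,k^{q+K-1-n}\Big(\int f(w)P_q(w)\,dw+o(1)\Big)
\]
to the right side, where $dw$ is Lebesgue measure in the first $K-1$ coordinates (a unit point mass if $K=1$). A nonzero homogeneous polynomial does not vanish identically on the open simplex. Since the limit is finite for every $f$, the degree of $P$ is at most $n+1-K$. On $\{H\in B\}$, the vector $D$ therefore has density $n!\,P_{n+1-K}$.

Up to constants, the monomials of degree $n+1-K$ are the densities of the laws $\Dir(m)$ with $|m|=n+1$. They are linearly independent on the simplex. Hence there are unique real numbers $\varpi_m(B)$ such that
\begin{equation}\label{eq:signed}
\PP(H\in B,\ D\in\cdot\,)=\sum_{|m|=n+1}\varpi_m(B)\,\Dir(m)\qquad\text{for all }\mu\in\Pp .
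\end{equation}
Choose polynomials $f_m$ with $\int f_m\,d\Dir(m')=\mathbf 1\{m=m'\}$. Then $\varpi_m(B)=\E[\mathbf 1\{H\in B\}f_m(D)]$, so $\varpi_m$ is a finite signed measure. Taken together over all $K$ and $m$, these measures define a finite signed measure $\varpi$ on grids, which does not depend on $\mu$.

\medskip
\noindent\textbf{Step 4: Identification of the map.}
Let $\mu\in\Pp$. By Proposition~\ref{prop:ot}(iii), $T_G(\cdot\,;X)$ almost surely belongs to $\mathcal C$, and its contents have law $\Dir(m)$. Elements of $\mathcal C$ are determined by $(H,D)$. So \eqref{eq:signed} gives, for every Borel $\mathcal A\subset\mathcal C$,
\[
\int\PP_x(\Rh\in\mathcal A)\,d\mu^{\otimes n}(x)=\int\varpi\{G:T_G(\cdot\,;x)\in\mathcal A\}\,d\mu^{\otimes n}(x).
\]
Both integrands are bounded and symmetric, and neither involves $\mu$. By Lemma~\ref{lem:complete}, for a.e.\ $x$,
\begin{equation}\label{eq:kernel}
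\PP_x(\Rh\in\mathcal A)=\varpi\{G:T_G(\cdot\,;x)\in\mathcal A\}\qquad\text{for all Borel }\mathcal A\subset\mathcal C .
\end{equation}
For $r\in\mathcal C$, let $\mathsf G(r,x)$ be the multiset that contains each value $h_j$ of $r$ with multiplicity $1+|x\cap C_j|$. By Proposition~\ref{prop:ot}(ii) and Fubini's theorem, for a.e.\ $x$ we have $\mathsf G(T_G(\cdot\,;x),x)=G$ for $|\varpi|$-a.e.\ $G$. It follows from \eqref{eq:kernel} that the law of $\mathsf G(\Rh,x)$ under $\PP_x$ is $\varpi$. In particular, $\varpi$ is a probability measure. Now apply \eqref{eq:kernel} to the set of $r$ for which $\mathsf G(r,x)$ is a grid and $r=T_{\mathsf G(r,x)}(\cdot\,;x)$. This set has $\PP_x$-probability one.

Since $\PP_x$ is the conditional law of $\Rh$ given the unordered sample, (c) holds with $G=\mathsf G(\Rh,X)$. Finally, if $R$ is nonrandomized and symmetric, then $G$ is a function of the unordered sample and is also independent of it. Hence $G$ is constant.\qed

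\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}

We use a map $\Rh(y)=\mathbf 1\{y_1>\tau\}e_1$, which is monotone for every threshold $\tau$. Let $t_1<\cdots<t_n$ be the first coordinates of the sample, with $t_0=-\infty$ and $t_{n+1}=\infty$. Let $F$ be the distribution function of the first coordinate. The law $\Gamma_k$ is determined by the first $k$ moments of $F(\tau)$. Start from the distribution-free rule that chooses $\tau$ uniformly among $t_0,\ldots,t_{n+1}$.

Let $s=\#\{1\le i\le n:t_i\le0\}$. Since $n\ge2k-1$, either $s\ge k$ or $n-s\ge k$. Suppose that $s\ge k$. For $0\le i\le s$ and $0\le j\le k$,
\[
\E[F(t_i)^j\mid s]=F(0)^jq_j(i),\qquad q_j(i):=\frac{i(i+1)\cdots(i+j-1)}{(s+1)(s+2)\cdots(s+j)} .
\]
The polynomial $q_j$ has degree $j\le s$, and $q_j(s+1)=1$. Lagrange extrapolation gives real numbers $\gamma_0,\ldots,\gamma_s$, depending only on $s$, such that $\sum_i\gamma_iq_j(i)=1$ for $0\le j\le k$. Modify the rule by choosing $\tau=0$ with probability $\epsilon$ and subtracting $\epsilon\gamma_i$ from the probability of $t_i$. For small $\epsilon>0$ these are probabilities, and the first $k$ conditional moments of $F(\tau)$ are unchanged. If $s<k$, make the mirror-image modification, using $1-F$ and the points to the right of $0$.

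The new rule is distribution-free of order $k$. With probability $\epsilon$ it has two cells and no sample point is a boundary point. By Proposition~\ref{prop:ot}(ii), for a transport rank map with two cells exactly one sample point is a boundary point.\qed

\subsection{Proofs of Corollaries~\ref{cor:pop} and~\ref{cor:ind}}\label{pf:cor}

\emph{Corollary~\ref{cor:pop}.} By Theorem~\ref{thm:main}, $\Rh_n\#\mu\to\nu$ in probability for every $\mu\in\Pac$, and $\Rh_n$ is the gradient of a convex function. We now argue as in the proof of \cite[Theorem 2.1]{DebSen}. Every subsequence has a further subsequence along which $\Rh_n\#\mu\to\nu$ almost surely. Along it, the couplings $(\mathrm{id},\Rh_n)\#\mu$ are tight and have cyclically monotone support. By \cite[Lemma 9 and Corollary 14]{McCann}, this property passes to weak limits, and $(\mathrm{id},R_{\mu,\nu})\#\mu$ is the only coupling of $\mu$ and $\nu$ that has it. So the couplings converge weakly to this one. To finish, integrate the function $(y,h)\mapsto\min\{1,\|h-r(y)\|\}$, where $r$ is continuous and equals $R_{\mu,\nu}$ outside a set of arbitrarily small $\mu$-measure, and use bounded convergence.

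\medskip
\noindent\emph{Corollary~\ref{cor:ind}.} Take the second marginal to be standard Gaussian. Then $(X',U)$ is independent of $X$ and has a fixed law, so it can serve as the randomization in Theorem~\ref{thm:main}. This gives the form of $\Rh$ outside a Lebesgue null set of $(X,X',U)$, and hence under every product of absolutely continuous laws. The same argument applies to $\Rh'$.\qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{pf:det}

Identity \eqref{eq:count} holds for every $k$, with no expectation on its left side. For $k=1$ it says that, for a.e.\ set $v$ of $n+1$ points, the ranks $R(y;v\setminus\{y\})$, $y\in v$, have empirical distribution $\Gamma_1$. So $\Gamma_1$ is the uniform distribution on a grid $(H,m)$, and these ranks are an arrangement of that grid.

Fix $k$, and take a long finite sequence of points for which \eqref{eq:count} holds on all subsets. Color each $(n+1)$-element subset by its arrangement, listed in the order of the sequence. Lemma~\ref{lem:ramsey} gives a set $z$ of $n+k$ points whose subsets all have the same color $(g_0,\ldots,g_n)$. Thus, for $x\subset z$ and $y\in z\setminus x$, we have $R(y;x)=g_s$, where $s$ is the number of points of $x$ that precede $y$.

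The same description holds for the univariate rule $y\mapsto g_{nF_n(y)}$ on any $n+k$ distinct real numbers. By \eqref{eq:count} and the exchangeability of $\Gamma_k$, the two rules have the same $\Gamma_k$. The univariate rule pushes a continuous distribution to $\sum_sV_s\delta_{g_s}$ with $V\sim\Dir(1,\ldots,1)$. Merging equal values of $g_s$ gives $\sum_jD_j\delta_{h_j}$ with $D\sim\Dir(m)$. Since $k$ was arbitrary, this is the law of $\Rh\#\mu$.\qed

\subsection{Proof of Theorem~\ref{thm:exotic}}\label{pf:exotic}

(a) We use only first coordinates, so assume that $d=1$. Enumerate the rationals, and let $\mathcal I_i$ be the partition of $\R$ into $i+1$ intervals by the first $i$ of them. Let $\tau$ be the first $i$ at which the sample points lie in distinct intervals of $\mathcal I_i$. Define $A$ as follows. From each interval of $\mathcal I_\tau$ that contains a sample point, include the part to the left of that point. Include each of the other intervals independently with probability $\xi$.

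Fix $\mu\in\Pac$ and a polynomial $F$. Write $w_I=\mu(I)$ and $\Delta_IF(s)=F(s+w_I)-F(s)$. For $\mathcal J\subset\mathcal I_i$ put $S_{i,\mathcal J}=\sum_{I\in\mathcal I_i\setminus\mathcal J}w_I\varepsilon_I$, where the $\varepsilon_I$ are independent Bernoulli$(\xi)$ variables. The function $B_i(\xi):=\E F(S_{i,\emptyset})$ is a polynomial in $\xi$ of degree at most $\deg F$. We have $B_0(\xi)=(1-\xi)F(0)+\xi F(1)$. Also $B_i(\xi)\to F(\xi)$, because $\max_{I\in\mathcal I_i}w_I\to0$.

Let $I_i,I_i'$ be the two intervals created at step $i$. Conditioning on the other intervals gives
\[
B_{i-1}(\xi)-B_i(\xi)=\xi(1-\xi)\,\E\,\Delta_{I_i}\Delta_{I_i'}F(S_{i,\{I_i,I_i'\}}).
\]
Summing over $i$, we obtain
\[
\sum_{i\ge1}\E\,\Delta_{I_i}\Delta_{I_i'}F(S_{i,\{I_i,I_i'\}})=\frac{(1-\xi)F(0)+\xi F(1)-F(\xi)}{\xi(1-\xi)}=F[0,\xi,1],
\]
where the brackets denote a divided difference. The partial sums are polynomials in $\xi$ of bounded degree, so the series may be differentiated term by term. Each derivative replaces one Bernoulli variable by the corresponding difference operator, summed over the possible choices. Differentiating $n-2$ times and dividing by $(n-2)!$ gives
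\begin{equation}\label{eq:tele}
\sum_{i\ge1}\ \sum_{\substack{\{I_i,I_i'\}\subset\mathcal J\subset\mathcal I_i\\ |\mathcal J|=n}}\E\Big(\prod_{I\in\mathcal J}\Delta_I\Big)F(S_{i,\mathcal J})=F[0,\underbrace{\xi,\ldots,\xi}_{n-1},1].
\end{equation}
If the $U_I$ are independent and uniform on $[0,1]$, the summand equals
\[
\Big(\prod_{I\in\mathcal J}w_I\Big)\,\E F^{(n)}\Big(S_{i,\mathcal J}+\sum_{I\in\mathcal J}w_IU_I\Big).
\]
The pairs $(i,\mathcal J)$ in \eqref{eq:tele} are exactly the possible values of $\tau$ and of the set of occupied intervals. Each occurs with probability $n!\prod_{I\in\mathcal J}w_I$. Given that it occurs, $D=\mu(A)$ has the law of $S_{i,\mathcal J}+\sum_{I\in\mathcal J}w_IU_I$. Therefore
\[
\E F^{(n)}(D)=n!\,F[0,\xi,\ldots,\xi,1].
\]
The Hermite--Genocchi formula \cite{deBoor} states that $n!\,F[t_0,\ldots,t_n]=\E F^{(n)}(\sum_st_sV_s)$. Hence $D$ has the same moments as $\xi(1-V_0-V_n)+V_n$, and so it has the same law. Finally,
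\[
\E(D-\xi)^2=\frac{2\{1-3\xi(1-\xi)\}}{(n+1)(n+2)} .
\]

\medskip
(b) Let $\gamma$ be the standard Gaussian law and $s=1/(n+1)$. Let $A$ be computed from a Gaussian sample, put $D=\gamma(A)$, and let $Z\sim\gamma$ be independent of $A$. Write $\lambda_{Z,\epsilon}$ for the uniform law on the ball of radius $\epsilon$ around $Z$. A sample from $(1-s)\gamma+s\lambda_{Z,\epsilon}$ comes entirely from the first component with probability $(1-s)^n\ge1/e$. By distribution-freeness,
\[
\Var(D)\ge e^{-1}\,\E\big[\big((1-s)D+s\lambda_{Z,\epsilon}(A)-p\big)^2\big].
\]
As $\epsilon\to0$, the Lebesgue density theorem gives $\lambda_{Z,\epsilon}(A)\to\mathbf 1\{Z\in A\}$ almost surely. Given $A$, the limit is a Bernoulli$(D)$ variable. So the expectation converges to
\[
\Var(D)+s^2\,\E[D(1-D)]=(1-s^2)\Var(D)+s^2p(1-p)\ge s^2p(1-p).
\]
This proves the bound.\qed

\section{Auxiliary results}\label{sec:aux}

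\begin{lemma}[Completeness of the unordered sample; cf.\ \cite{BBB,FG}]\label{lem:complete}
Let $\mathcal F$ be a convex family of probability densities whose linear span is dense in $L^1(\R^d)$, such as $\Pac$ or $\Pp$. Let $\psi$ be a bounded Borel function on $(\R^d)^N$ with $\int\psi\,f^{\otimes N}=a$ for all $f\in\mathcal F$. Then the average of $\psi$ over all permutations of its arguments equals $a$ a.e.
\end{lemma}

\begin{proof}
We may assume that $a=0$ and that $\psi$ is symmetric. For $f_1,\ldots,f_N\in\mathcal F$, the homogeneous polynomial $w\mapsto\int\psi\,(\sum_iw_if_i)^{\otimes N}$ vanishes on the simplex, and hence identically. Its coefficient of $w_1\cdots w_N$ gives $\int\psi\,f_1\otimes\cdots\otimes f_N=0$. Such products span a dense subspace of $L^1((\R^d)^N)$.
\end{proof}

\begin{lemma}[Ramsey \cite{Ramsey}]\label{lem:ramsey}
For all positive integers $r,q,N$ there is an $M$ with the following property. Whenever the $r$-element subsets of $[M]$ are colored with $q$ colors, there is a set of $N$ elements all of whose $r$-element subsets have the same color.
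\end{lemma}

Using this theorem to make a randomized procedure depend only on relative order is a known device; see, e.g., \cite{ALMM}.

\begin{lemma}[cf.\ Saks and Yu \cite{SY}]\label{lem:cell}
Suppose that a Borel map $r:\R^d\to\R^d$ satisfies \eqref{eq:mono} for a.e.\ pair of points. Suppose also that it takes a.e.\ one of the distinct values $h_1,\ldots,h_K$, each on a set of positive measure. Then $r$ is a.e.\ equal to a cell map with these values.
\end{lemma}

\begin{proof}
For $i\ne j$, the essential infimum of $\ip{y}{h_i-h_j}$ on $\{r=h_i\}$ is at least its essential supremum on $\{r=h_j\}$. Choose $t_{ij}=-t_{ji}$ between the two, and set
\[
P_i=\{y:\ip{y}{h_i-h_j}\ge t_{ij}\text{ for all }j\ne i\}.
\]
These closed polyhedra have disjoint interiors, and $P_i$ contains almost all of $\{r=h_i\}$. So they cover $\R^d$, and $r=h_i$ a.e.\ on $P_i$. The set $P_i\cap P_j$ lies in a hyperplane with normal $h_i-h_j$. By the divergence theorem, the distributional derivative of $r$ is
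\[
\sum_{i<j}\frac{(h_i-h_j)(h_i-h_j)^\top}{\|h_i-h_j\|}\,\sigma_{ij},
\]
where $\sigma_{ij}$ is $(d-1)$-dimensional surface measure on $P_i\cap P_j$. This derivative is symmetric and positive semidefinite, so $r$ is a.e.\ the gradient of a convex function. That function is affine with slope $h_i$ on $P_i$, and it is therefore the maximum of these $K$ affine functions.
\end{proof}

\begin{lemma}\label{lem:inj}
Let $\mu\in\Pp$. If the cell maps $(H,b)$ and $(H,b')$ have nonempty cells with the same $\mu$-contents, then $b'-b$ is constant.
\end{lemma}

\begin{proof}
Suppose not, and let $S$ be the proper subset of $[K]$ on which $b'-b$ is largest. Put
\[
g_b(y)=\max_{j\in S}\{\ip{y}{h_j}+b_j\}-\max_{j\notin S}\{\ip{y}{h_j}+b_j\}.
\]
This function is continuous and takes both signs, and $g_{b'}\ge g_b+\eta$ for some $\eta>0$. So $\{g_{b'}>0\}$ contains $\{g_b>0\}$ together with the nonempty open set $\{-\eta<g_b<0\}$. The cells with labels in $S$ then have strictly larger total content under $b'$ than under $b$, a contradiction.
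\end{proof}

\end{document}
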